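# A Short Proof of a Corrected Gain Bound for Distributed Adaptive Control of Uncertain Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Renganathan, Rantzer and Kjellqvist proposed a distributed adaptive controller for networks of scalar buffers. The unknown pole of node $i$ lies in a finite set of numbers satisfying $a^2+2b^2d_i<a$, where $b$ is the input gain and $d_i$ is the degree. Their main theorem states that the associated game has a finite value whenever $\gamma^2$ satisfies a cubic inequality. A two-node example shows that this is false as printed. For the same controller, under the same assumptions, we prove that the value is finite whenever $\gamma^2\ge(1-\overline a)^{-3}$, where $\overline a$ is the largest candidate pole. The proof consists of an entrywise comparison and a completion of squares. For this controller, the exponent $3$ cannot be lowered in any bound that depends on $\overline a$ alone. The printed statement follows when $\overline a\le5/8$, and also when the spread $\delta$ of the candidate poles satisfies $\delta^2\le3(1-\overline a)^3$.

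## 1 Introduction

A gain guarantee for a large network is most useful when it does not deteriorate as nodes are added. For a class of buffer networks with known dynamics, Lidström, Pates and Rantzer [1] found a distributed $\mathcal H_\infty$ optimal controller in closed form. For unknown dynamics, Didinsky and Başar [2] posed adaptive control as a game. Rantzer [3] bounded the value of this game for finitely many linear models, using matrix inequalities indexed by triples of models.

Renganathan, Rantzer and Kjellqvist [4, 5] joined these two lines of work. Each node fits its own pole by least squares and inserts the estimate into the controller of [1]. Their main result [5, Theorem 2] asserts a gain bound in terms of the largest and smallest candidate poles. Its derivation uses a Riccati inequality, the main theorem of [3] and a reduction to a cubic polynomial. We know of no other proof and of no correction.

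That assertion is false, so it cannot be proved in its printed form. We replace the cubic condition and keep the controller and all other hypotheses. The resulting proof is short because it needs no property of the estimator.

Our argument borrows two ideas. Dominating a linear system by a positive one is a standard device [6]. Measuring the state in an inverse-Laplacian norm is a graph version of the $L^2$ duality estimate of Pierre and Schmitt [7] for diffusions with rough coefficients; see [8] for implicit time-discrete variants. Our particular norm is modelled on the gain formula of [1].

*Contributions:* In the setting of [5], recalled in Assumption 1, we establish the following.

1. The cubic condition does not guarantee a finite value (Proposition 1).
2. The controller has $\ell_2$ gain at most $(1-\overline a)^{-3/2}$, whatever the graph and the number of models (Theorem 1). A family of two-node networks attains this order (Proposition 2).
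3. The printed theorem holds on an explicit parameter region (Corollary 1).

The model is recalled in §2 and the bounds are proved in §3. The two thresholds are compared in §4, and §5 concludes.

## Notations

The Euclidean norm is $|x|$, and $|x|_P^2:=x^\top Px$. The symbol $\preceq$ denotes the semidefinite order. Between vectors or matrices, $\le$ is entrywise, and $\operatorname{abs}(\cdot)$ is the entrywise absolute value.

## 2 Problem Formulation

### 2.1 Network Model

Consider a simple undirected graph on $N$ nodes, in which node $i$ has neighbor set $\mathcal N_i$ and degree $d_i\ge1$. For a given $b>0$, the scalar node states obey

$$x_i(t+1)=a_ix_i(t)+b\sum_{j\in\mathcal N_i}\big(u_i(t)-u_j(t)\big)+w_i(t).\tag{1}$$

The vectors $x$ and $w$ collect the states and disturbances. The vector $u$ collects the differences $u_i-u_j$, one for each edge. Let $A:=\operatorname{diag}(a_i)$, and let $\Lambda$ be $b^2$ times the graph Laplacian, written $BB^\top$ in [5]. For every $y\in\mathbb R^N$,

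$$0\le|y|_\Lambda^2=b^2\sum_{\text{edges }\{i,j\}}(y_i-y_j)^2\le\sum_i2b^2d_i\,y_i^2.\tag{2}$$

**Assumption 1.** Each unknown pole $a_i$ lies in a known finite set $\mathbf A_i\subset(0,1)$, and

$$2b^2d_i<a(1-a)\quad\text{for all }a\in\mathbf A_i.\tag{3}$$

Let $\overline a$ and $\underline a$ be the largest and smallest elements of $\bigcup_i\mathbf A_i$, and put

$$s:=1-\overline a,\qquad\delta:=\overline a-\underline a.$$

### 2.2 Distributed Minimax Adaptive Control Problem

For a given policy, initial state and $\gamma>0$, define

$$J:=\sup_{A,w,T}\sum_{t=0}^T\big(|x(t)|^2+|u(t)|^2-\gamma^2|w(t)|^2\big),$$

$$J_i:=\sup_{a_i,w_i,T}\sum_{t=0}^T\big(x_i(t)^2+u_i(t)^2-\gamma^2w_i(t)^2\big).$$

The theorem in [5] is stated for $J_i$, while its proof works with $J$. We treat both. Since $J_i$ does not penalise the disturbances at other nodes, we take those to be arbitrary fixed square-summable sequences.

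**Problem 1.** Find a causal distributed policy and a condition on $\gamma$ under which $J$ and all $J_i$ are finite.

As in [5], the policy is not claimed to be optimal.

## 3 The Adaptive Controller With Lower & Upper $\ell_2$ Gain Bounds

### 3.1 The controller and the cubic condition

The controller of [5] is

$$u_i(t)=\frac{b\,x_i(t)}{a_i^\dagger(t)-1},\tag{4a}$$

$$a_i^\dagger(t)\in\operatorname*{argmin}_{a\in\mathbf A_i}\sum_{\tau<t}\Big(x_i(\tau+1)-ax_i(\tau)-b\sum_{j\in\mathcal N_i}\big(u_i(\tau)-u_j(\tau)\big)\Big)^2.\tag{4b}$$

All results below hold however ties are broken. Theorem 2 of [5] asserts that (4) gives a finite value whenever

$$p(\gamma^2)\ge0,\qquad p(\beta):=f_1\beta^3+f_2\beta^2+f_3\beta+f_4.\tag{5}$$

In terms of $s$ and $\delta$ (see the Appendix), the coefficients are

$$f_1=\frac{s\delta^2}{8},\quad f_2=\frac{\delta(1-\delta)-s(1-s^2)}2,\quad f_3=-\frac{3+\underline a+s^2/2+s^3}{s},\quad f_4=-\frac1{s^2}.\tag{6}$$

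### 3.2 Lower bounds for $\ell_2$ gain

Both examples consist of two nodes joined by an edge, starting from rest. Neither is used in the proof of the upper bound. With $q_i(t):=b^2/(1-a_i^\dagger(t))$, the closed loop is

$$x_i(t+1)=\big(a_i-q_i(t)\big)x_i(t)+q_j(t)x_j(t)+w_i(t),\qquad\{i,j\}=\{1,2\}.\tag{7}$$

**Proposition 1.** *Let $\mathbf A_1=\mathbf A_2=\{0.5,\,0.99\}$, $b=0.01$ and $\gamma^2=1000$. Then Assumption 1 and (5) hold, but $J=J_1=\infty$ under (4).*

*Proof.* Condition (3) holds because $0.0002<0.0099<0.25$. Moreover,

$$p(1000)=300125+119950.5-350005.1-10000>0.$$

Take $a_1=a_2=0.99$ and $w(t)=(1,0)$ for all $t$. Since $0<q_i\le0.01$, the states in (7) stay nonnegative and $x_1(t+1)\ge0.98\,x_1(t)+1$. Hence $\liminf_t x_1(t)^2\ge2500$, while the disturbance is charged only $1000$ per step. ∎

No other policy makes $J$ finite in this example. The controls cancel in $x_1+x_2$, which tends to $100$, so $\liminf_t|x(t)|^2\ge5000$. The argument in [5] checks the inequalities of [3] for only one triple of models, and it inserts a lower bound on $BB^\top$ where an upper bound is needed.

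The next example shows how fast a valid threshold must grow as $\overline a\to1$. The disturbance makes one estimate switch at every step.

**Proposition 2.** *Let $0<s\le1/40$, $\mathbf A_1=\mathbf A_2=\{1-2s,\,1-s\}$ and $b^2=s/4$. Then Assumption 1 holds, and $J=\infty$ under (4) whenever $\gamma^2\le1/(600s^3)$.*

*Proof.* Condition (3) reads $s/2<\min\{s(1-s),\,2s(1-2s)\}$, which is true. Take $a_1=a_2=1-s$. In (4b), the loss of the model $1-2s$ exceeds that of $1-s$ by $2sS_i(t)$, where

$$S_i(t):=\sum_{\tau<t}x_i(\tau)\big(w_i(\tau)+\tfrac s2x_i(\tau)\big).$$

Thus $q_i=1/4$ if $S_i>0$, and $q_i=1/8$ if $S_i<0$.

One impulse moves the state from rest to $(1/2,1/2)$ at finite cost and leaves $S_i=0$. Restart the clock there. Put $\sigma_0=0$ and $\sigma_t=(-1)^ts/64$ for $t\ge1$, and apply

$$w_1(t)=-\frac s2x_1(t)+\frac{\sigma_{t+1}-\sigma_t}{x_1(t)},\qquad w_2(t)=s-w_1(t).$$

Then $x_1+x_2=1$ and $S_1(t)=\sigma_t$. With $h:=q_2x_2-q_1x_1$ and $r:=w_1-sx_1$, we have

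$$x_1(t+1)=x_1(t)+h(t)+r(t),\qquad|u(t)|^2=4h(t)^2/s.$$

If $x_1\in[\frac14,\frac34]$, then $w_1\in[-\frac s2,0]$, $r\in[-\frac1{32},0]$ and $x_1+h\in[\frac9{32},\frac{23}{32}]$. By induction, $x_1$ stays in $[\frac14,\frac34]$, so $w$ is well defined. It also follows that $w_2\in[s,\frac{3s}2]$, and hence $S_2(t)>0$ for $t\ge1$.

For odd $t$ we therefore have $h(t)=\frac14-\frac38x_1(t)$ and $h(t+1)=\frac14-\frac12x_1(t+1)$. Consequently,

$$\tfrac56h(t)-h(t+1)=\tfrac1{12}+\tfrac12r(t)>\tfrac1{15},$$

which gives $h(t)^2+h(t+1)^2\ge1/450$. Each such pair of steps has control energy at least $2/(225s)$ and disturbance energy at most $5s^2$. It adds at least $\frac2{225s}-\frac1{120s}>0$ to the payoff. ∎

Adding the lower bound of [5, Lemma 2] as a hypothesis does not repair (5) for the cost $J$. In this network that bound is $\gamma\ge1/s$. For $s\le1/3600$, the value $\gamma^2=6/s^2$ satisfies both this bound and (5) (see the Appendix), yet $J=\infty$.

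### 3.3 Upper bound for $\ell_2$ gain

**Theorem 1.** *Let Assumption 1 hold, and apply (4a) with any estimates $a_i^\dagger(t)\in\mathbf A_i$, in particular those of (4b). Then, for all $a_i\in\mathbf A_i$ and all $x(0)$, $w$ and $T$,*

$$\sum_{t=0}^T\big(|x(t)|^2+|u(t)|^2\big)\le\frac{|x(0)|^2}{(1-\overline a)^2}+\frac1{(1-\overline a)^3}\sum_{t=0}^T|w(t)|^2.\tag{8}$$

*The same bound holds with $\sum_iu_i(t)^2$ in place of $|u(t)|^2$. Hence the controller is stabilising, and $J$ and all $J_i$ are finite whenever $\gamma^2\ge(1-\overline a)^{-3}$.*

*Proof.* Fix a trajectory, and put $D_t:=\operatorname{diag}(1-a_i^\dagger(t))$ and $D:=\operatorname{diag}(1-\max\mathbf A_i)$. The closed loop is

$$x(t+1)=(A-\Lambda D_t^{-1})x(t)+w(t).$$

These definitions, together with (2) and (3), give

$$sI\preceq D\preceq D_t,\qquad0\preceq\Lambda\preceq\overline aD.\tag{9}$$

Again by (2) and (3), both $|u|^2$ and $\sum_iu_i^2$ are at most $\sum_ia_i^\dagger x_i^2/(1-a_i^\dagger)$. Either stage cost is therefore at most $|x(t)|^2_{D_t^{-1}}$, and it suffices to bound the sum of these terms.

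*Step 1: Replace $A$ by $\overline aI$.* The matrices $A-\Lambda D_t^{-1}$ and $\overline aI-\Lambda D_t^{-1}$ have the same nonnegative off-diagonal entries. Their diagonal entries are $a_i-q_i$ and $\overline a-q_i$, where $q_i:=b^2d_i/(1-a_i^\dagger(t))<\overline a/2$ by (3). Since $0<a_i\le\overline a$, we have $|a_i-q_i|\le\overline a-q_i$. Thus

$$\operatorname{abs}(A-\Lambda D_t^{-1})\le\overline aI-\Lambda D_t^{-1}.$$

Keep the same sequence $D_t$, put $v:=\operatorname{abs}(w)$, and define

$$z(t+1)=(\overline aI-\Lambda D_t^{-1})z(t)+v(t),\qquad z(0)=\operatorname{abs}(x(0)).$$

By induction, $\operatorname{abs}(x(t))\le z(t)$. Since $D_t$ is diagonal and positive, $|x(t)|^2_{D_t^{-1}}\le|z(t)|^2_{D_t^{-1}}$.

*Step 2: Complete the squares.* Let

$$R:=sD+\Lambda\succeq s^2I,\qquad V(z):=|z|^2_{R^{-1}}=\max_\zeta\big(2\zeta^\top z-|\zeta|_R^2\big).$$

At time $t$, write $y:=D_t^{-1}z$, so that the next state is $z^+=\overline az-\Lambda y+v$. Let $\eta:=R^{-1}z^+$, which attains the maximum in $V(z^+)$. Bounding $V(z)$ from below by the choice $\zeta=\overline a\eta+y$ gives

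$$\begin{aligned}V(z^+)-V(z)+2y^\top z&\le2\eta^\top v-2\eta^\top\Lambda y+|\overline a\eta+y|_R^2-|\eta|_R^2\\&=|y|_D^2+\big(2\eta^\top v-s^2|\eta|_D^2\big)-|y-s\eta|^2_{\overline aD-\Lambda}-2s|\eta|_\Lambda^2.\end{aligned}$$

The equality holds because, with $\overline a+s=1$, both sides expand to

$$2\eta^\top v+|y|_R^2+2s\,\eta^\top(\overline aD-\Lambda)y-s(1+\overline a)|\eta|_R^2.$$

Now apply (9). The two subtracted squares are nonnegative, $|y|_D^2\le y^\top z=|z|^2_{D_t^{-1}}$, and the bracket is at most $2\eta^\top v-s^3|\eta|^2\le|v|^2/s^3$. Hence

$$V(z(t+1))-V(z(t))+|z(t)|^2_{D_t^{-1}}\le|w(t)|^2/s^3.$$

Summing over $t$, and using $V\ge0$ and $V(z(0))\le|x(0)|^2/s^2$, proves both versions of (8). For $\gamma^2\ge s^{-3}$ they give

$$J\le\frac{|x(0)|^2}{s^2},\qquad J_i\le\frac{|x(0)|^2}{s^2}+\frac1{s^3}\sum_{j\ne i}\sum_{t\ge0}w_j(t)^2.\qquad∎$$

**Corollary 1.** *Let Assumption 1 hold and suppose that $p(s^{-3})\le0$. This is the case if $\overline a\le5/8$, and also if $\delta^2\le3s^3$. Then the assertion of [5, Theorem 2] holds: under (4), $J$ and all $J_i$ are finite for every $\gamma$ satisfying (5).*

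*Proof.* Since $f_1\ge0$ and $f_3,f_4<0$, the function $p(\beta)/\beta^2$ is strictly increasing for $\beta>0$. Thus $p(\gamma^2)\ge0\ge p(s^{-3})$ forces $\gamma^2\ge s^{-3}$, and Theorem 1 applies. The two sufficient conditions are checked in the Appendix. ∎

**Remarks:** Theorem 1 does not use the least-squares rule. By Proposition 2, an analysis that does use it can improve (8) by at most a constant factor as $\overline a\to1$, as long as the bound depends on $\overline a$ alone. We do not claim that the constant in (8) is optimal.

## 4 Numerical Comparison

For $\delta>0$, condition (5) says that $\gamma^2$ is at least the unique positive root of $p$. The table locates this root by evaluating $p$ at the two ends of each interval.

| $(\underline a,\overline a)$ | Positive root of $p$ | $(1-\overline a)^{-3}$ | Printed assertion |
|---|---|---|---|
| $(0.1,\,0.5)$ | in $(29,30)$ | $8$ | true, and improved by Theorem 1 |
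| $(0.2,\,0.8)$ | in $(41,42)$ | $125$ | proved here only for $\gamma^2\ge125$ |
| $(0.5,\,0.99)$ | in $(900,1000)$ | $10^6$ | false, by Proposition 1 |

Outside the region of Corollary 1, some values of $\gamma^2$ satisfy (5) but lie below $(1-\overline a)^{-3}$. Propositions 1 and 2 show that the game can then have infinite value. We do not determine all the parameters for which this happens.

## 5 Conclusion

Under the assumptions of [5], the distributed adaptive controller has $\ell_2$ gain at most $(1-\overline a)^{-3/2}$, and this order is attained on two nodes. The bound replaces a cubic condition that is false in general, and it proves that condition sufficient on an explicit region. One quadratic storage function for a dominating positive system covers all models and all sequences of estimates. It remains to be seen whether an estimator that avoids rapid switching has a gain of smaller order.

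## Appendix

### Evaluation of the Cubic Polynomial

The coefficients $f_1$ and $f_4$ in (6) are read directly from [5]. For the other two, substituting $\overline a=1-s$ and $\underline a=\overline a-\delta$ in the printed expressions gives

$$4f_2=-2\overline a^3+4\overline a^2-2\underline a^2+4\overline a\,\underline a-2\overline a-2\underline a=2\delta(1-\delta)-2s(1-s^2),$$

$$4sf_3=4\overline a^3-14\overline a^2+16\overline a-4\underline a-18=-12-4\underline a-2s^2-4s^3.$$

For Corollary 1, use $f_3\le-3/s$, $f_4<0$ and $s^5\le s^4$ to obtain

$$8s^8p(s^{-3})\le\delta^2+4s^2\delta(1-\delta)-4s^3-20s^4.$$

- If $\overline a\le5/8$, then $s\ge3/8$ and $\delta\le5s/3$. Since $4\delta(1-\delta)\le1$, the right side is at most $s^2\big(\frac{25}9+1-\frac32-\frac{45}{16}\big)<0$.
- If $\delta^2\le3s^3$, then $4s^2\delta\le\delta^2/3+12s^4$ bounds the right side by $\frac43\delta^2-4s^3-8s^4<0$.

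In the network of Proposition 2 we have $\delta=s\le1/40$, so $f_1=s^3/8$, $f_2\ge-s^2/2$ and $f_3\ge-4/s$. Therefore $p(6/s^2)\ge3/s^3-19/s^2>0$.
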